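# A short proof of the optimality conditions for convex discrete inclusions of elliptic type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of Mahmudov's Euler–Lagrange conditions for the convex Dirichlet problem for discrete elliptic inclusions, with costs continuous at some feasible solution. The conditions are necessary with a cost multiplier $\lambda\in\{0,1\}$. Under a relative interior hypothesis one can take $\lambda=1$, and with $\lambda=1$ they are sufficient. The only existence principle used is that a nonempty closed subset of a Euclidean space has a point of least norm. We also correct two indices in the published adjoint boundary conditions. The same argument treats the convex five-point approximation and gives the sufficient condition for convex differential inclusions with solutions of class $C^2$ up to the boundary.

*Keywords:* Discrete inclusion; Differential inclusion; Dirichlet problem; Locally adjoint mapping; Euler–Lagrange inclusion; Necessary and sufficient conditions

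## 1. Introduction

This paper concerns the minimization of a convex cost over the solutions of a convex discrete inclusion of elliptic type with Dirichlet data. Optimality conditions for this problem were found by Mahmudov [2, Theorem 3.1], in the language of locally adjoint mappings (see [3,8]). They are the starting point for the approximation and continuous problems of [2]. Neumann and mixed boundary conditions were studied later in [5,6], and parabolic inclusions in [4].

The proof in [2] writes the feasible set as an intersection of one set for each interior node and four sets for the boundary data. It quotes a multiplier theorem of Dubovitskii–Milyutin type for such intersections, computes five families of dual cones, and eliminates the boundary multipliers. A further result of convex analysis is needed to obtain $\lambda=1$. The same scheme is followed in [4]. Alternatively, the case $\lambda=1$ can be derived from the subdifferential sum and chain rules [9, Theorems 23.8 and 23.9]. These rest on the calculus of relative interiors and on proper separation of two sets, also in the streamlined treatment of Mordukhovich and Nam [7]. The proof below needs no intersection rule, sum rule, chain rule or calculus of relative interiors.

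In Section 2 we prove two short lemmas and pose the problems. The idea is to keep the stencils at different nodes independent, so that the constraint set is a product, and to support a single cone formed from the values of the cost and the constraint residuals. Separation in the space of such values is the classical way to prove the Kuhn–Tucker theorem [1, Chapter 8], [9, Section 28]. Lemma 2.1 is the conic case of the supporting hyperplane theorem [9, Theorem 11.6], [7, Lemma 4.6], and Lemma 2.2 is a version of the convex multiplier rule. We claim no novelty for these facts. Our contribution is the short and complete route through them to Mahmudov's theorem.

In Section 3 we prove that theorem, with no closedness assumption on the graphs or the costs. One shift of summation indices gives both the adjoint inclusion and its boundary conditions. An example shows that the printed sufficiency statement needs two indices corrected and must be read with $\lambda=1$.

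In Section 4 we obtain the conditions for the convex approximation problem [2, Theorem 4.3] directly, without the equivalence theorems [2, Theorems 4.1 and 4.2].

In Section 5 we record the sufficient condition for convex differential inclusions, for solutions regular up to the boundary. The nonconvex results of [2] are not considered here.

## 2. Basic notions and formulation of the problems

For a subset $A$ of a Euclidean space, $\operatorname{ri}A$ is its interior relative to its affine hull, and
$$A^*=\{p:\langle p,a\rangle\ge0\ \text{ for all }a\in A\}.$$
The adjoint of a linear map $S$ is $S^\top$. Convex functions take values in $\mathbb R\cup\{+\infty\}$, and continuity at a point includes finiteness there. The subdifferential $\partial g(u)$ is the usual one, and is empty if $u\notin\operatorname{dom}g$. A multivalued mapping $F$ is convex if its graph $\operatorname{gph}F$ is convex.

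**Definition 2.1.** The locally adjoint mapping to a convex mapping $F$ at $(u,v)\in\operatorname{gph}F$ is
$$F^*(v^*,(u,v))=\{u^*:(u^*,-v^*)\in(\operatorname{gph}F-(u,v))^*\}.$$

This agrees with [2, Definition 2.1], since a set and the cone it generates have the same dual.

**Lemma 2.1.** *Let $K\ni0$ be a convex cone in a Euclidean space. If $K$ is not a linear subspace, then some $\ell\in K^*$ does not vanish identically on $K$.*

**Proof.** Choose a basis $k_1,\dots,k_r\in K$ of the span $E$ of $K$, and put $a=k_1+\dots+k_r$. Then $-a\notin\overline K$. Otherwise $K$ would contain a vector $b$ with all coordinates negative. Every $y\in E$ would then lie in $K$, because $y=(y-sb)+sb$ and $y-sb$ has positive coordinates for large $s$.

Hence a point $\ell$ of least norm in $a+\overline K$ is a nonzero vector of $E$, so it is not orthogonal to $K$. For $k\in K$ and $s>0$ we have $|\ell+sk|^2\ge|\ell|^2$. Letting $s\downarrow0$ gives $\langle\ell,k\rangle\ge0$. $\square$

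**Lemma 2.2.** *Let $S:W\to Z$ be a linear map of Euclidean spaces, $C\subset Z$ a convex set containing $0$, and $f$ a convex function on $W$ with $f(0)=0$. Suppose that $f(w)\ge0$ whenever $Sw\in C$, and that $Sw^0\in C$ for some $w^0\in\operatorname{int}\operatorname{dom}f$. Then there are $\lambda\in\{0,1\}$, $p$ and $q$ with $(\lambda,p)\ne0$ and*
$$p\in C^*,\qquad q\in\partial f(0),\qquad S^\top p=\lambda q.\tag{2.1}$$
*If $Sw^1\in\operatorname{ri}C$ for some $w^1\in W$, one can take $\lambda=1$.*

**Proof.** Let $K$ be the cone generated by the convex set
$$\{(t,\,z-Sw):\ w\in\operatorname{dom}f,\ t\ge f(w),\ z\in C\}\subset\mathbb R\times Z.$$
It contains $(1,0)$. It does not contain $(-1,0)$, since $f(w)\ge0$ when $Sw=z\in C$. Let $\ell=(\lambda,p)$ be given by Lemma 2.1. Testing $\ell$ on $(1,0)$, $(0,z)$ and $(f(w),-Sw)$ gives
$$\lambda\ge0,\qquad p\in C^*,\qquad \lambda f(w)\ge\langle S^\top p,w\rangle\quad(w\in\operatorname{dom}f).\tag{2.2}$$
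If $\lambda>0$, rescale to $\lambda=1$. Then (2.1) holds with $q=S^\top p$.

Suppose $\lambda=0$, so that $p\neq0$. By (2.2) the linear function $\langle S^\top p,\cdot\rangle$ is nonpositive on $\operatorname{dom}f$. It is nonnegative at the interior point $w^0$, because $Sw^0\in C$. Hence $S^\top p=0$, and (2.1) holds for any $q\in\partial f(0)$. To see that such a $q$ exists, apply the argument so far with $S$ replaced by the identity and $C$ by $S^{-1}(C)$. For these data the conclusions $p\ne0$ and $S^\top p=0$ are incompatible, so the case $\lambda>0$ occurs and supplies an element of $\partial f(0)$.

Finally, suppose that $\lambda=0$ and $Sw^1\in\operatorname{ri}C$. The function $\langle p,\cdot\rangle$ is nonnegative on $C$ and vanishes at $Sw^1$. Every segment in $C$ ending at $Sw^1$ can be prolonged within $C$, so this function vanishes on all of $C$. Together with $S^\top p=0$, this makes $\ell$ vanish on $K$, a contradiction. $\square$

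We now pose the discrete problem. Let $T,L\ge2$ be integers, let $e_1=(1,0)$ and $e_2=(0,1)$, and put
$$I=\{1,\dots,T-1\}\times\{1,\dots,L-1\}.$$
Let $\Gamma$ be the set of nodes $x\pm e_i$, $x\in I$, lying outside $I$. For $x\in I$ we are given $F_x:\mathbb R^{4n}\to2^{\mathbb R^n}$ and $g_x:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, and for $x\in\Gamma$ a vector $\alpha_x\in\mathbb R^n$. Problem $(P_D)$ is to
$$
\begin{aligned}
&\text{minimize}\quad J(u)=\sum_{x\in I}g_x(u_x)\\
&\text{subject to}\quad u_{x+e_1}\in F_x(u_{x-e_1},u_{x-e_2},u_x,u_{x+e_2})\quad(x\in I),\qquad u_x=\alpha_x\quad(x\in\Gamma).
\end{aligned}
$$
In terms of the stencil
$$S_xu=(u_{x-e_1},u_{x-e_2},u_x,u_{x+e_2},u_{x+e_1}),$$
the inclusion reads $S_xu\in\operatorname{gph}F_x$.

**Hypothesis (H).** Some feasible solution $u^1$ satisfies $S_xu^1\in\operatorname{ri}\operatorname{gph}F_x$ for all $x\in I$.

This is the first of the two requirements in Hypothesis (H2) of [2]. The second is not needed.

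For the continuous problem, let $G\subset\mathbb R^d$ be a bounded domain with piecewise smooth boundary. Let
$$\mathcal Lu=\sum_{i,j}\partial_i(a_{ij}\partial_ju)+\sum_ib_i\partial_iu+cu$$
be an elliptic operator with $a_{ij},b_i\in C^1(\overline G)$ and $c\in C(\overline G)$, acting componentwise, and let $\mathcal L^*$ be its formal adjoint. Given $F(\cdot,x):\mathbb R^n\to2^{\mathbb R^n}$ and a continuous $g:\mathbb R^n\times\overline G\to\mathbb R$, problem $(P_C)$ is to
$$\text{minimize}\ \int_Gg(u(x),x)\,dx\quad\text{subject to}\quad\mathcal Lu(x)\in F(u(x),x)\ \text{ in }G,\qquad u=\beta\ \text{ on }\partial G,$$
over $u\in C^2(\overline G;\mathbb R^n)$.

## 3. Optimality conditions for the discrete Dirichlet problem

**Theorem 3.1** (Mahmudov [2]; see Remark 3.1). *Let the mappings $F_x$ be convex. Let the functions $g_x$ be convex, and continuous at the points $u^0_x$ of some feasible solution $u^0$. If $\tilde u$ is optimal in $(P_D)$, then there exist $\lambda\in\{0,1\}$ and vectors $\psi^*_x,\xi^*_x,\eta^*_x,u^*_x\in\mathbb R^n$, with $\lambda$ and the vectors indexed by $I$ not all zero, such that:*

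(i) *for every $x\in I$,*
$$
\begin{aligned}
(\psi^*_x,\xi^*_x,u^*_{x-e_1},\eta^*_x)\in{}&F_x^*(u^*_x,S_x\tilde u)\\
&+\{0\}\times\{0\}\times\bigl(\psi^*_{x+e_1}+\xi^*_{x+e_2}+\eta^*_{x-e_2}-\lambda\,\partial g_x(\tilde u_x)\bigr)\times\{0\};
\end{aligned}
$$

(ii) *$u^*_{0,x_2}=\psi^*_{T,x_2}=0$ for $0<x_2<L$, and $\eta^*_{x_1,0}=\xi^*_{x_1,L}=0$ for $0<x_1<T$.*

*Under Hypothesis* (H) *one can take $\lambda=1$. Conversely, a feasible $\tilde u$ satisfying* (i) *and* (ii) *with $\lambda=1$ is optimal.*

**Proof.** In both directions $J(\tilde u)$ is finite: either $J(\tilde u)\le J(u^0)$, or the subdifferentials in (i) are nonempty. Let $W$ be the space of $\mathbb R^n$-valued grid functions vanishing outside $I$, and put
$$f(w)=J(\tilde u+w)-J(\tilde u),\qquad Sw=(S_xw)_{x\in I},\qquad C=\prod_{x\in I}(\operatorname{gph}F_x-S_x\tilde u).$$
The feasible solutions are exactly the functions $\tilde u+w$ with $w\in W$ and $Sw\in C$.

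We first show that (i) and (ii) are the system (2.1) written in coordinates. Write $p_x=(\psi^*_x,\xi^*_x,\zeta_x,\eta^*_x,-u^*_x)$ for $x\in I$, and extend the components by zero outside $I$. This extension is the content of (ii), which lists precisely the values outside $I$ that occur in (i). Varying one node at a time shows that $p\in C^*$ and $q\in\partial f(0)$ mean
$$(\psi^*_x,\xi^*_x,\zeta_x,\eta^*_x)\in F_x^*(u^*_x,S_x\tilde u),\qquad q_x\in\partial g_x(\tilde u_x)\qquad(x\in I).\tag{3.1}$$
Collecting the coefficient of $w_x$ in $\sum_{y\in I}\langle p_y,S_yw\rangle$ shows that $S^\top p=\lambda q$ means
$$\psi^*_{x+e_1}+\xi^*_{x+e_2}+\zeta_x+\eta^*_{x-e_2}-u^*_{x-e_1}=\lambda q_x\qquad(x\in I).\tag{3.2}$$
Eliminating $\zeta_x$ between (3.1) and (3.2) gives exactly (i).

If $\tilde u$ is optimal, Lemma 2.2 applies with $w^0=u^0-\tilde u$ and gives (i) and (ii). If $\lambda$ and all $\psi^*_x,\xi^*_x,\eta^*_x,u^*_x$ were zero, then (3.2) would give $\zeta=0$, contrary to $(\lambda,p)\ne0$. Under (H), the point $S(u^1-\tilde u)$ lies in the relative interior of every factor of $C$, hence in $\operatorname{ri}C$. So we can take $\lambda=1$.

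Conversely, if (2.1) holds with $\lambda=1$, then for every feasible $\tilde u+w$,
$$f(w)\ge\langle q,w\rangle=\langle p,Sw\rangle\ge0.\qquad\square\tag{3.3}$$

**Remark 3.1.** The statement printed in [2] differs from ours in two respects.

First, it has $\psi^*_{0,x_2}=u^*_{T,x_2}=0$ in place of $u^*_{0,x_2}=\psi^*_{T,x_2}=0$. This is an interchange of indices: formula (3.6) in the proof in [2] gives our (ii). Our multipliers vanish at all nodes outside $I$, so they also satisfy the printed conditions.

Second, the sufficiency clause does not mention $\lambda=1$. That value is used in the proof in [2], and it is explicit in the parabolic version [4, Theorem 3.1].

Both adjustments are needed. Take $n=1$, $T=L=2$, zero boundary data, $F_{1,1}\equiv\{0\}$ and $g_{1,1}(u)=u^2$. Then (H2) of [2] holds, $F^*_{1,1}\equiv\{0\}$, and $\tilde u_{1,1}=1$ is feasible but not optimal. With all unnamed multipliers equal to zero:

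- $\lambda=1$ and $u^*_{0,1}=-2$ satisfy (i) and the printed boundary conditions;
- $\lambda=0$ and $u^*_{1,1}=1$ satisfy (i) and (ii).

**Remark 3.2.** The shape of $I$ plays no role. The proof works for any finite $I\subset\mathbb Z^2$, with (ii) replaced by the requirement that the multipliers vanish outside $I$.

## 4. Optimality conditions for the discrete approximation problem

Let $\omega$ be a finite subset of the lattice $\delta\mathbb Z\times h\mathbb Z$, and let $\gamma$ be the set of its lattice neighbours outside $\omega$. Put
$$\Delta_{\delta h}u(x)=\frac{u(x+\delta e_1)-2u(x)+u(x-\delta e_1)}{\delta^2}+\frac{u(x+he_2)-2u(x)+u(x-he_2)}{h^2}.$$
Problem $(P_A)$ is to
$$\text{minimize}\ \sum_{x\in\omega}\delta h\,g(u(x),x)\quad\text{subject to}\quad\Delta_{\delta h}u(x)\in F(u(x),x)\ \text{ on }\omega,\qquad u=\beta\ \text{ on }\gamma.$$
In this section $g$ may take the value $+\infty$.

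**Theorem 4.1** (cf. [2, Theorem 4.3]). *Let $F(\cdot,x)$ and $g(\cdot,x)$ be convex, with $g(\cdot,x)$ continuous at the points of some feasible solution. If $\tilde u$ is optimal in $(P_A)$, then there exist $\lambda\in\{0,1\}$ and a grid function $u^*$ vanishing on $\gamma$, not both zero, such that*
$$\Delta_{\delta h}u^*(x)\in F^*\bigl(u^*(x),(\tilde u(x),\Delta_{\delta h}\tilde u(x)),x\bigr)-\lambda\,\partial g(\tilde u(x),x)\qquad(x\in\omega).\tag{4.1}$$
*One can take $\lambda=1$ if some feasible $u^1$ satisfies $(u^1(x),\Delta_{\delta h}u^1(x))\in\operatorname{ri}\operatorname{gph}F(\cdot,x)$ on $\omega$. Conversely, these conditions with $\lambda=1$ imply that a feasible $\tilde u$ is optimal.*

**Proof.** Drop the factor $\delta h$, and define $f$, $S$ and $C$ as in Section 3, now with $S_xu=(u(x),\Delta_{\delta h}u(x))$. Write $p_x=(\zeta(x),-u^*(x))$, with $u^*=0$ on $\gamma$. The operator $\Delta_{\delta h}$ is symmetric on functions vanishing outside $\omega$, so $S^\top p=\zeta-\Delta_{\delta h}u^*$. Eliminating $\zeta$ from (2.1) therefore gives (4.1). Moreover, $\lambda=0$ and $u^*=0$ would force $p=0$. The assertions now follow from Lemma 2.2 and (3.3). $\square$

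## 5. Sufficient conditions for the differential inclusion

Inequality (3.3) has a continuous counterpart. The argument is that of [2, Theorems 5.1 and 6.1], with the support function and the Moreau–Rockafellar theorem removed.

**Theorem 5.1.** *Let $F(\cdot,x)$ and $g(\cdot,x)$ be convex, and let $\tilde u$ be feasible in $(P_C)$. Suppose that $u^*\in C^2(\overline G;\mathbb R^n)$ vanishes on $\partial G$ and satisfies*
$$\mathcal L^*u^*(x)\in F^*\bigl(u^*(x),(\tilde u(x),\mathcal L\tilde u(x)),x\bigr)-\partial g(\tilde u(x),x)\qquad(x\in G).$$
*Then $\tilde u$ is optimal.*

**Proof.** Let $u=\tilde u+w$ be feasible. At a fixed $x\in G$, choose $q\in\partial g(\tilde u,x)$ such that $\mathcal L^*u^*+q$ belongs to the indicated value of $F^*$. By Definition 2.1,
$$g(u,x)-g(\tilde u,x)\ge\langle q,w\rangle\ge\langle u^*,\mathcal Lw\rangle-\langle\mathcal L^*u^*,w\rangle.$$
Since $u^*$ and $w$ vanish on $\partial G$, Green's formula shows that the right-hand side has integral zero over $G$. $\square$

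**Remark 5.1.** In [2], classical solutions are taken in $C^2(G)\cap C(\overline G)$, and Green's formula is applied without a condition on derivatives at the boundary. We use the smaller class $C^2(\overline G)$ only to justify that formula. The proof is valid in any class of classical solutions for which the formula holds.
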